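# The exact gain of invariant neural networks in the sampling domain for analytic solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The symmetry-enhanced deep neural network (sDNN) has been observed to outperform the physics-informed neural network (PINN) even when both are trained and tested on the same fundamental domain. We determine the worst-case gain, as the error $\varepsilon$ tends to zero, for tanh networks, targets holomorphic in a tube, a finite orthogonal group $G$ and a convex polytope $\Omega$ as sampling domain. It is a ratio of Monge–Ampère capacities, $\gamma=|G|\,\mathrm{Cap}(\Omega)/\mathrm{Cap}(G\Omega)$. First, consider stable linear constant-coefficient problems and networks of any fixed depth, with bounded hidden weights and output weights of size $\varepsilon^{-o(1)}$. The PINN then needs $\gamma+o(1)$ times as many optimally placed training points as the sDNN. Second, consider one hidden layer, with trained or frozen hidden weights of size $\varepsilon^{-o(1)}$ and output weights up to $\exp(\varepsilon^{-o(1)})$. On the same class of invariant targets, the PINN needs $\gamma+o(1)$ times as many training parameters if $-I\notin G$, and at least half that factor otherwise. We have $\gamma>1$ whenever $G\Omega$ is convex and larger than $\Omega$, and $\gamma\to|G|$ as the tube widens. For an explicit rotation-invariant target in the plane, and one hidden layer with bounded slopes and polynomially bounded output weights, the gap in the number of parameters is quadratic.

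## 1 Introduction

Neural networks are now a common ansatz for solving partial differential equations (PDEs). The PINN [1] fits a network to the equation and the boundary data at finitely many points. When the solution is invariant under a finite group $G$, the sDNN of Zhang, Li and Guo [2] builds this invariance into the weights. Their experiments train both networks on the same sampling domain, typically one fundamental domain. That the sDNN then predicts the symmetric copies of this domain is automatic. More surprisingly, it is also more accurate *inside* the sampling domain, with equal numbers of training points and training parameters. This is not proved in [2]. Three lines of earlier work bear on it.

*Gain from invariance.* In kernel regression of finitely smooth targets, invariance effectively multiplies the sample size by $|G|$ [3, 4]. This factor reflects the smaller volume of the quotient, which a plain network confined to a fundamental domain already enjoys. Group averaging and reduction to a fundamental domain are compared statistically in [5]. For Hölder targets, several equivariant ReLU architectures attain the approximation rates of unconstrained networks [6].

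*Approximation by ridge functions.* Analytic functions of $d$ variables can be approximated with $O(\log^d(1/\varepsilon))$ neurons [7]. Lower bounds that measure the size of the target class become weaker when the class is restricted to invariant functions, so they cannot separate the two architectures. The closest result we know is Oskolkov's [8], that freely chosen directions do not improve the order of ridge approximation of radial functions in the disc. It counts directions rather than parameters.

*Widths of analytic functions.* Without symmetry, the asymptotic linear widths of bounded holomorphic functions are given by a capacity. This is Kolmogorov's problem, solved through work of Zakharyuta and Nivoche [9]. Bandtlow and Nivoche [10] gave a second proof using Bergman spaces.

This paper shows that the gain inside the sampling domain is real for analytic targets, and computes it. Under the hypotheses summarized in the abstract, Theorem 3.6 treats training points, Theorem 3.9 treats training parameters, and Theorem 3.10 estimates the gain $\gamma$. Both costs are proportional to $\log^d(1/\varepsilon)$, so the gain changes the exponent of the error. A budget that gives the PINN accuracy $\varepsilon$ gives the sDNN accuracy $\varepsilon^{\gamma^{1/d}-o(1)}$.

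The main point is the lower bound in Theorem 3.9. If $-I\notin G$, a plain network with one hidden layer finds the invariant targets asymptotically as expensive as *all* targets, even when its hidden weights adapt to the target. We first find a single tangent space of the network which approximates almost the whole invariant class. We then differentiate it. Derivatives of a fixed order do not increase the dimension of this tangent space, while they turn invariant functions into arbitrary ones. The first step follows the Vitushkin–Yomdin method [11], and the second is in the spirit of Terracini's lemma and catalecticant bounds [12].

Section 2 fixes the setting and Section 3 proves the results for finite groups. Section 4 gives examples, including rotation invariance, and Section 5 concludes.

## 2 Problem formulation

### 2.1 PINN and sDNN for solving PDEs

Let $d\ge2$, where time may be one of the coordinates. The sampling domain $\Omega\subset\mathbb R^d$ is a compact convex polytope with interior points, and $\|\cdot\|_\Omega$ is the maximum norm. Let $G\subset O(d)$ have order $n$, and put $G\Omega=\bigcup_g g\Omega$. Every finite group of rigid motions has this form after a shift of the origin. We fix a closed ball $\mathbb K\supset G\Omega$ centred at $0$.

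Consider
$$\mathcal Lu=f\ \text{ in }\Omega,\qquad \mathcal B_iu=f_i\ \text{ on }\Gamma_i,\tag{1}$$
with finitely many conditions on facets $\Gamma_i$. All operators are linear differential operators with real constant coefficients. We assume that $\mathcal L(h\circ g)=\chi(g)(\mathcal Lh)\circ g$ for a character $\chi:G\to\{\pm1\}$. We also assume stability: for some $s$ and all smooth $h$,
$$\|h\|_\Omega\le C\Big(\|\mathcal Lh\|_{C^s(\Omega)}+\sum_i\|\mathcal B_ih\|_{C^s(\Gamma_i)}\Big).\tag{2}$$
Data fitting is the case $\mathcal L=\mathrm{Id}$.

The sDNN of [2] with $L$ hidden layers is
$$
\begin{aligned}
h^{(1)}(x)&=\tanh(W_1x+b_1),\\
h^{(l)}(x)&=\tanh\Big(\sum_{g\in G}W_l^{(g)}h^{(l-1)}(gx)+b_l\Big),\qquad 2\le l\le L,\\
v(x)&=a_0+\frac1n\sum_{g\in G}a\cdot h^{(L)}(gx).
\end{aligned}\tag{3}
$$
By a PINN we mean the network (3) for the trivial group. A network has *weight bound* $B$ if the rows of $W_1$ have Euclidean norm at most $B$ and the rows of each block matrix $(W_l^{(g)})_g$ have $\ell^1$ norm at most $B$. This does not restrict widths or biases. Put
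$$y_L=\pi/2,\qquad y_{l-1}=\arctan(y_l/B),\qquad \rho(B,L)=y_1/B.\tag{4}$$

### 2.2 Analytic targets and capacity

Let $T=T_\rho=\{z\in\mathbb C^d:|\mathrm{Im}\,z|<\rho\}$. We call a holomorphic function *real* if it is real on $\mathbb R^d$. Let $\mathcal F_\rho$ be the set of real holomorphic functions on $T_\rho$ bounded by $1$, and let $\mathcal F_\rho^G$ consist of its invariant members. A family of real holomorphic functions on $T$ is *tempered* if it has a common bound $C(1+|z|)^C$.

For a plurisubharmonic (psh) function we write $\mathrm{MA}(\phi)=(\frac i\pi\partial\bar\partial\phi)^d$. For smooth $\phi$ this measure has density $d!(2/\pi)^d\det(\phi_{j\bar l})$. For $K=\Omega$ or $K=G\Omega$, let
$$\omega_K=\sup\{\phi\text{ psh on }T:\ \phi\le0,\ \phi|_K\le-1\},\qquad \mathrm{Cap}(K)=\int_T\mathrm{MA}(\omega_K).$$
The coordinates $\tanh(\pi z_j/4\rho)$ identify $T$ with a bounded hyperconvex domain, and $K$ is pluriregular. Hence the following standard facts apply [13–15].

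- The function $\omega_K$ is continuous and equals $-1$ on $K$. The sets $\{\omega_K\le-\eta\}$, $\eta>0$, are compact.
- The measure $\mathrm{MA}(\omega_K)$ is carried by $K$. Its mass is positive, finite and monotone in $K$.
- If $|f|\le1$ on $T$ and $|f|\le\delta<1$ on $K$, then $|f|\le\delta^{-\omega_K}$ (the two-constants inequality).

Define
$$\kappa_G=\frac{\mathrm{Cap}(G\Omega)}{|G|\,d!},\qquad \kappa_1=\frac{\mathrm{Cap}(\Omega)}{d!},\qquad \gamma=\frac{\kappa_1}{\kappa_G}.\tag{5}$$
Throughout, $k=\log(1/\varepsilon)$ is large. Constants $C,c>0$ do not depend on $k$, and all estimates are uniform over the family of functions considered.

## 3 Gain of invariant neural networks under a finite group

### 3.1 Approximation by polynomials and networks

**Lemma 3.1.** *Fix $s$. Let $f$ be real and holomorphic on $T$, of size at most $e^{o(k)}$ on each compact subset.*

*1) The function $f$ is within $e^{-3k}$ in $C^s(\mathbb K)$ of a polynomial of degree at most $Ck$.*

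*2) If $h$ is a polynomial of degree at most $e^{o(k)}$, then*
$$\|f-h\|_{C^s(\Omega)}\le e^{o(k)}\big(\|f-h\|_{L^2(\Omega)}+e^{-3k}\big).$$
*The same holds on each facet.*

*Proof.* For 1), apply the Bernstein–Walsh–Siciak theorem [16] on a compact convex neighbourhood of $\mathbb K$ in $T$, and then Cauchy's estimates. On a convex body, Markov's inequality [17] gives $\|p\|_{C^s}\le C(1+\deg p)^C\|p\|_{L^2}$ for polynomials $p$. Together with 1), this proves 2). □

The next lemma is the usual maximal-volume selection, as used for reduced bases [18].

**Lemma 3.2.** *Let $S\subset C(\Omega)$ be a space of dimension $N$.*

*1) Suppose a bounded family lies within $\delta$ of $S$. Then one can select at most $N$ members such that every member is within $(2N+1)\delta$ of a combination of them with coefficients in $[-2,2]$.*

*2) There is a set $X\subset\Omega$ of at most $N$ points such that $\|f\|_\Omega\le(2N+1)(\mathrm{dist}(f,S)+\max_X|f|)$ for all $f\in C(\Omega)$.*

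*Proof.* From a bounded subset of a finite-dimensional space, choose a basis of its span whose volume is at least half the supremum. By Cramer's rule, all elements of the subset have coordinates in $[-2,2]$. For 1), apply this to approximants in $S$ of the members. For 2), apply it to the evaluation functionals on $S$. □

We write $z^2=\sum z_j^2$ and use the entire, real, rotation-invariant cutoff
$$\tau_k(z)=\pi^{-d/2}\int_{|t|\le k}e^{-(z-t)^2}dt .$$
Direct estimation gives
$$|\tau_k(z)|\le Ce^{-(|\mathrm{Re}\,z|-k)_+^2/2}\ \text{ on }T,\qquad |\tau_k-1|\le Ce^{-k^2/2}\ \text{ on bounded sets}.\tag{6}$$

**Lemma 3.3.** *Fix $B,L,s$ and let $\rho=\rho(B,L)$.*

*1) Every network (3) with weight bound $B$ is holomorphic on $T$. On each compact subset it is bounded by $C(|a_0|+\|a\|_1)$, whatever its widths.*

*2) Every member $F$ of a tempered family is within $e^{-3k}$ in $C^s(\mathbb K)$ of a PINN of depth $L$ with weight bound $B$, biases at most $Ck$ in modulus, $a_0=0$ and $\|a\|_1\le k^C$. If $F$ is invariant, the same holds with an sDNN.*

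*Proof.* For $0<|y|<\pi/2$,
$$|\mathrm{Im}\tanh(x+iy)|=\frac{|\sin2y|}{\cosh2x+\cos2y}\le\tan|y|,\tag{7}$$
with equality only at $x=0$. By induction, on any narrower tube the pre-activations of layer $l$ have imaginary parts bounded by a constant less than $y_l$. This proves 1).

For 2) we use a ridge representation, as in [19]. Let $\sigma(t)=\tanh(B\tanh(\cdots\tanh(Bt)))$, with $L$ nested functions. By (7), its only singularities in $|\mathrm{Im}\,t|\le\rho$ are poles at $\pm i\rho$. They are simple because $\tanh'$ has no zeros. Also $\sigma'$ decays exponentially as $|\mathrm{Re}\,t|\to\infty$, so there is no further singularity in a slightly wider strip.

The Fourier transform $q_1$ of $\sigma'$ is real, even and analytic, and $q_1(0)>0$. Shifting the contour past a pole gives, as $|p|\to\infty$,
$$q_1(p)\sim c_1|p|e^{-\rho|p|}\quad(c_1\ne0),\qquad q_1'(p)=O(|p|e^{-\rho|p|}).$$
Thus $q_1$ has finitely many real zeros. Choose $t_0\in(0,1)$ such that $q_2(p)=q_1(p/t_0)$ has no real zero in common with $q_1$. Put $\sigma_1=\sigma$ and $\sigma_2(t)=\sigma(t_0t)$, so that $\widehat{\sigma_j'}=q_j$. The functions $m_j=q_j/(q_1^2+q_2^2)$ satisfy
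$$m_1q_1+m_2q_2=1,\qquad |m_j|+|m_j'|\le Ce^{\rho|p|}.$$

By (6) and a contour shift, the Fourier transform of $\tau_kF$ and its gradient are at most $k^Ce^{-\rho|\xi|}$. Cut this transform off smoothly and radially at $|\xi|=Ck$. The resulting function is within $e^{-4k}$ of $F$ in $C^s(\mathbb K)$. By Fourier inversion in polar coordinates it equals $\int_{S^{d-1}}h_\vartheta(\vartheta\cdot x)\,d\vartheta$. Here $\hat h_\vartheta(p)$ is a constant times $|p|^{d-1}$ times the truncated transform at $p\vartheta$.

Define real functions $a_{j,\vartheta}$ by $\hat a_{j,\vartheta}=ip\,m_j\hat h_\vartheta$. Then
$$\|a_{j,\vartheta}\|_{L^1}\le C\|\hat a_{j,\vartheta}\|_{H^1}\le k^C,\qquad h_\vartheta=a_{1,\vartheta}*\sigma_1+a_{2,\vartheta}*\sigma_2 .$$
Indeed, the two sides of the last identity have the same derivative, and both vanish at $+\infty$ because $\int a_{j,\vartheta}=0$.

We have obtained an integral of the functions $\sigma_j(\vartheta\cdot x-t)$ with total mass at most $k^C$. Moving all $t$ with $|t|>Ck$ to $\pm Ck$, and then discretizing, costs at most $e^{-4k}$. The finite sum is a PINN with hidden matrices $BI$. Its average over $G$ is an sDNN, which approximates $F$ if $F$ is invariant. □

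### 3.2 Degrees of freedom of invariant analytic functions

We need an invariant form of the Bergman asymptotics of [20, 21].

**Lemma 3.4.** *Let $U\subset\mathbb C^d$ be open and invariant. Let $\phi$ be smooth and invariant on $U$, with Levi form bounded below by a positive constant. Let $H_k$ be the space of holomorphic $f\in L^2(U,e^{-2k\phi})$ with $f\circ g=\chi(g)f$, and put*
$$\beta_k(z)=\sup\{|f(z)|^2e^{-2k\phi(z)}:f\in H_k,\ \|f\|\le1\}.$$
*Then $k^{-d}\beta_k$ is locally uniformly bounded. Almost everywhere, its upper limit is at most the density of $\mathrm{MA}(\phi)/(n\,d!)$. If $U$ is convex and $\chi=1$, it converges to this density almost everywhere.*

*Proof.* Write $\phi(z+\zeta)=\mathrm{Re}\,p(\zeta)+Q(\zeta)+O(|\zeta|^3)$, with $p$ a holomorphic polynomial and $Q$ the Levi form. The submean inequality for $fe^{-kp}$ on circles gives
$$\int_{|\zeta|\le k^{-2/5}}|f|^2e^{-2k\phi}\ge(1-o(1))\,|f(z)|^2e^{-2k\phi(z)}\,I_k,\qquad I_k=\frac{\pi^d}{(2k)^d\det Q},$$
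locally uniformly in $z$. This proves the local bound. Almost every $z$ has trivial stabilizer. The $n$ images of the ball are then eventually disjoint and carry equal integrals, so $\beta_k(z)\le(1+o(1))/(nI_k)$.

For the converse, multiply $e^{kp}$ by a fixed cutoff equal to $1$ near $z$. Take its support so small that its $n$ images are disjoint and $\phi-\mathrm{Re}\,p\ge c|\zeta|^2$ on it. The product has squared norm $(1+o(1))I_k$, and its $\bar\partial$ has norm $O(e^{-ck})$. Hörmander's estimate [22, Lemma 4.4.1] makes it holomorphic by a correction of norm $O(e^{-ck})$. The correction is holomorphic near the orbit of $z$, so its weighted values there are exponentially small. Summing over $G$ gives an invariant function with weighted modulus $1+o(1)$ at $z$ and squared norm $(1+o(1))nI_k$. □

For the trivial group and bounded strictly hyperconvex domains, the following is the theorem of [9, 10]. Our proof uses Landau's trace argument [23].

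**Proposition 3.5.** *1) Consider a fixed locally bounded family of real holomorphic functions on $T$ with $f\circ g=\chi(g)f$. It lies within $e^{-k}$ on $\Omega$ of a space of dimension at most $(\kappa_G+o(1))k^d$.*

*2) For each $k$, consider $N$ functionals, each a real combination of derivatives at a point of $\Omega$. Suppose that, for every fixed $\rho'>\rho$, all $f\in\mathcal F^G_{\rho'}$ annihilated by them satisfy $\|f\|_\Omega\le e^{-k+o(k)}$. Then $N\ge(\kappa_G-o(1))k^d$.*

*Proof.* Put $\omega=\omega_{G\Omega}$. Mollify $\omega(t_jz)$ radially, where $t_j\uparrow1$, and add $(|\mathrm{Im}\,z|^2-\rho_j^2)/j$ for suitable $\rho_j\in(\rho,\rho/t_j)$. This gives weights $\phi_j\le0$ on $T_{\rho_j}$ which satisfy the hypotheses of Lemma 3.4 and converge to $\omega$ locally uniformly on $T$. Hence $\mathrm{MA}(\phi_j)\to\mathrm{MA}(\omega)$ weakly [13].

Fix a small $\eta>0$ and set
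$$U_0=\{\omega<-\eta/2\},\qquad U_1=\{\omega\le-\eta\},\qquad U_2=\{\omega<-1+\eta\}.$$
Take $j$ so large that $|\phi_j-\omega|\le\eta$ on $U_0$.

1) Consider the compact restriction operator from the $\chi$-equivariant holomorphic functions in $L^2(U_0)$ to $L^2(U_2)$. Let $E$ be spanned by its singular vectors with singular value at least $e^{-k}$. Put $t=1/(1-5\eta)$. For $f\in E$,
$$\int_{U_0\setminus U_1}|f|^2e^{-2kt\phi_j}\le e^{4kt\eta+2k}\int_{U_2}|f|^2\le e^{-2kt\eta}\int_{U_2}|f|^2e^{-2kt\phi_j}.$$
Summing over a basis of $E$ that is orthonormal for the weighted norm gives $(1-o(1))\dim E\le\int_{U_1}\beta_{kt}$. Apply Lemma 3.4 and then let $j\to\infty$. Since $U_1$ is compact, $\limsup k^{-d}\dim E\le t^d\kappa_G$.

Orthogonal projection onto $E$ preserves real functions. On the given family its error is at most $C_\eta e^{-k}$ in $L^2(U_2)$, and hence on $\Omega$ after enlarging $C_\eta$. Replace $k$ by $k+\log C_\eta$ and let $\eta\to0$.

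2) Put $t=1-3\eta$. Let $H$ be the space of invariant holomorphic functions in $L^2(T_{\rho_j},e^{-2kt\phi_j})$, and let $H_0$ be the common kernel of the functionals. Since $\phi_j\le0$, unit vectors of $H$ are bounded independently of $k$ on $T_{\rho'}$ for $\rho<\rho'<\rho_j$.

Write a unit vector of $H_0$ as $f=f_1+if_2$ with $f_1,f_2$ real. The hypothesis and invariance give $|f|\le e^{-k+o(k)}$ on $G\Omega$. By the two-constants inequality,
$$|f|e^{-kt\phi_j}\le e^{-(1-\eta)k+t(1+\eta)k+o(k)}\longrightarrow0\quad\text{on }U_2 .$$
Thus $H_0$ contributes $o(1)$ to $\int_{U_2}\beta_{kt}$. Its orthogonal complement contributes at most its dimension, which is at most $N$. Apply Lemma 3.4 and Fatou's lemma, then let $j\to\infty$. Since $U_2$ is an open neighbourhood of $G\Omega$, we get $\liminf k^{-d}N\ge t^d\kappa_G$. Finally let $\eta\to0$. □

### 3.3 Number of training points

Fix $B$ and $L$, and let $\rho=\rho(B,L)$. Let $M=e^{o(k)}$ grow faster than every power of $k$, for instance $M=e^{\sqrt k}$. A network is *admissible* if it has depth $L$, weight bound $B$ and $|a_0|+\|a\|_1\le M$.

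A training set consists of collocation points in $\Omega$ and, for each $i$, points of $\Gamma_i$. It is *sufficient* if every admissible network that satisfies (1) to within $\varepsilon^2$ at these points has $\|v-u\|_\Omega\le\varepsilon$. Let $N_{\rm sDNN}$ and $N_{\rm PINN}$ be the least sizes of sufficient sets for the two architectures.

**Theorem 3.6.** *Suppose the solution $u$ of (1) extends to a real invariant holomorphic function of polynomial growth on $T$. For small $\varepsilon$, both architectures contain admissible networks satisfying (1) to within $\varepsilon^2$ everywhere, and*
$$N_{\rm sDNN}=(\kappa_G+o(1))\log^d\frac1\varepsilon,\qquad N_{\rm PINN}=(\kappa_1+o(1))\log^d\frac1\varepsilon .$$
*In particular, $N_{\rm PINN}/N_{\rm sDNN}\to\gamma$.*

*Proof.* Existence follows from Lemma 3.3. It suffices to treat the sDNN, since $u$ is also invariant under the trivial group.

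*Upper bound.* The functions $M^{-1}\mathcal L(v-u)$, with $v$ admissible, lie in a fixed locally bounded $\chi$-equivariant family. Fix $0<\eta<1$. Apply Proposition 3.5(1) with $(1+\eta)k$ in place of $k$, and then Lemma 3.2(2). We obtain at most $(\kappa_G+o(1))(1+\eta)^dk^d$ points at which the tolerance $\varepsilon^2$ forces
$$\|\mathcal L(v-u)\|_\Omega\le e^{-(1+\eta)k+o(k)}.$$
By Lemma 3.1(2), the same bound holds in $C^s(\Omega)$.

On a facet, the polynomials of degree at most $Ck$ form a space of dimension $O(k^{d-1})$. By Lemmas 3.1 and 3.2, $O(k^{d-1})$ boundary points force the same bound for $\mathcal B_i(v-u)$ in $C^s(\Gamma_i)$. Now (2) gives $\|v-u\|_\Omega\le\varepsilon$. Let $\eta\to0$.

*Lower bound.* Take a sufficient set. Suppose $h\in\mathcal F^G_\rho$ satisfies the homogeneous form of (1) at its points. By Lemma 3.3(2), some admissible sDNN is within $e^{-3k}$ of $u+h$, together with all derivatives occurring in (1). This network meets the tolerance, so $\|h\|_\Omega\le2\varepsilon$. Proposition 3.5(2) gives the bound. □

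### 3.4 Number of training parameters

Theorem 3.6 reflects the larger hypothesis class of the PINN. It leaves open whether a small, well-chosen PINN could express every invariant target. Two lemmas allow us to decide this for one hidden layer. The first replaces a nonlinear family by one of its tangent spaces.

**Lemma 3.7.** *Let $F:\mathbb R^P\to\mathbb R^q$ be a polynomial map of degree at most $D\ge1$, and let $J:\mathbb R^\nu\to\mathbb R^q$ be linear. Suppose that for each $y\in[-1,1]^\nu$ some $\theta$ satisfies $|F(\theta)-Jy|<1$. Then there are a point $\theta$ and a linear map $\Theta:\mathbb R^\nu\to\mathbb R^P$ such that $A=F'(\theta)\Theta-J$ satisfies*
$$\det(I+A^{\mathsf T}A)^{1/2}\le2\Lambda,\qquad \Lambda=(\nu+q)^\nu(2D)^{P+\nu}.$$

*Proof.* Put $r(\theta,y)=F(\theta)-Jy$. By compactness, finitely many $\theta$ suffice in the hypothesis. Hence, for some $\lambda>0$, the minimum over $\theta$ of $|r|^2+\lambda|\theta-\xi|^2$ is less than $1$ for all $y$ in the cube and all $|\xi|\le1$. A minimizer satisfies
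$$\theta+\lambda^{-1}F'(\theta)^{\mathsf T}r(\theta,y)=\xi.\tag{8}$$
By Sard's theorem, choose $\xi$ to be a regular value of the left side as a map of $(\theta,y)$. The solutions of (8) with $y\in(-1,1)^\nu$ and $|r|<1$ form a $\nu$-dimensional manifold $\Sigma$. It projects onto $(-1,1)^\nu$, so $\int_\Sigma|\mathrm{Jac}\,y|\ge2^\nu$.

Let $\Psi_I:\Sigma\to(-1,1)^\nu$ consist of any $\nu$ of the coordinates of $(y,r)$. The preimages of a regular value are nondegenerate solutions of $P+\nu$ equations of degree at most $2D$. By Bézout's theorem there are at most $(2D)^{P+\nu}$ of them. The area formula gives
$$\int_\Sigma\sum_I|\mathrm{Jac}\,\Psi_I|\le2^\nu\Lambda .$$
Therefore $\sum_I|\mathrm{Jac}\,\Psi_I|<2\Lambda|\mathrm{Jac}\,y|$ at some point of $\Sigma$. Near this point $y$ is a coordinate system. With $\Theta=d\theta/dy$ we have $dr/dy=A$, and the maximal minors of $\binom IA$ have absolute sum less than $2\Lambda$. The Cauchy–Binet formula finishes the proof. □

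The second lemma removes the symmetry by differentiation. Put $Z=G\cap\{\pm I\}$ and $m=2(|G|-|Z|)$.

**Lemma 3.8.** *Let $\rho'>\rho$. For every $F\in\mathcal F^Z_{\rho'}$ there are $G$-invariant functions $u_\alpha$, in a tempered family on $T$ independent of $F$, such that*
$$Fe^{-z^2}=\sum_{|\alpha|=m}\partial^\alpha u_\alpha .$$

*Proof.* Define polynomials $p_\alpha$ by
$$\Pi(\xi,\eta)=\prod_{h\in G\setminus Z}\big(|\xi|^2|\eta|^2-(\xi\cdot h\eta)^2\big)=\sum_{|\alpha|=m}\xi^\alpha p_\alpha(\eta).$$
Then $\Pi(g^{-1}\eta,\eta)=0$ for $g\notin Z$. For $g\in Z$ it equals the even polynomial $\Pi_0(\eta)=\Pi(\eta,\eta)$. This polynomial is nonzero, because for an orthogonal $h\ne\pm I$ not every vector is an eigenvector.

The operator $\Pi_0(\partial)$ has a real tempered fundamental solution $\Phi$ [24]. The restrictions of $Fe^{-z^2}$ to the planes $\mathbb R^d+iy$, $|y|\le\rho$, are uniformly bounded in the Schwartz space. Hence $f=|Z|^{-1}\Phi*(Fe^{-z^2})$ and each of its derivatives lie in tempered families on $T$. Put $u_\alpha=\sum_{g\in G}(p_\alpha(\partial)f)\circ g$. The chain rule gives
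$$\sum_\alpha\partial^\alpha u_\alpha=\sum_{g\in G}\big(\Pi(g^{-1}\partial,\partial)f\big)\circ g=\sum_{g\in Z}(\Pi_0(\partial)f)\circ g=Fe^{-z^2}.\qquad\square$$

Now fix any $\rho>0$ and any $W$ with $k^2\le W=e^{o(k)}$. A *model* is an architecture (3) with one hidden layer of neurons $\tanh(w_j\cdot x+b_j)$, subject to
$$|w_j|,\ |b_j|\le W,\qquad |a_j|\le e^W.$$
All output weights $a_j$ are trained. Each bias and each entry of $w_j$ is either trained or frozen at a value independent of the target. The trained values may depend on the target in any way, even discontinuously.

A model is *accurate* if it approximates every $u\in\mathcal F^G_\rho$ to within $\varepsilon$ on $\Omega$. Let $P_{\rm sDNN}$ and $P_{\rm PINN}$ be the least numbers of training parameters in accurate models of the two kinds. Both face the same invariant targets.

**Theorem 3.9.** *As $\varepsilon\to0$,*
$$P_{\rm sDNN}=(\kappa_G+o(1))k^d,\qquad(\kappa_Z-o(1))k^d\le P_{\rm PINN}\le(\kappa_1+o(1))k^d .$$
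*If $-I\notin G$, then $P_{\rm PINN}/P_{\rm sDNN}\to\gamma$. Otherwise all limit points of this ratio lie in $[\gamma/2,\gamma]$. If all weights are trained, the least widths of accurate models have ratio at least $\gamma/(|Z|(d+2))-o(1)$.*

*Proof.* *Upper bounds.* Take $B=\pi/(2\rho)$. By Lemma 3.3, every target is within $e^{-3k}$ of a combination of $G$-averaged neurons with $|w|\le B$ and $|b|\le Ck$, whose coefficients have absolute sum at most $k^C$. These averaged neurons lie in a fixed locally bounded invariant family.

Apply Proposition 3.5(1) with $k+\sqrt k$ in place of $k$, and then Lemma 3.2(1). We obtain at most $(\kappa_G+o(1))k^d$ of these neurons which approximate all the others to within $k^Ce^{-k-\sqrt k}$, with coefficients in $[-2,2]$. Freezing them gives an accurate sDNN. The trivial group gives the bound for the PINN, even on the whole class $\mathcal F_\rho$.

For the lower bounds, take an accurate model of either kind with $P$ training parameters. We may assume $P\le Ck^d$. Its width is at most $P$.

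*Step 1: polynomial activation.* All pre-activations on $G\Omega$ lie in $[-CW,CW]$. Since $\tanh$ is bounded in a strip, Bernstein's theorem gives a polynomial $p$ of degree at most $D=\lceil CW^2\rceil$ with $|p-\tanh|\le e^{-2W}$ on this interval. Replacing $\tanh$ by $p$ changes each network by at most $\varepsilon$ on $\Omega$.

The new network $v_\theta$ is a polynomial of degree at most $D$ in $x$, and of degree at most $D+1$ in the training parameters $\theta\in\mathbb R^P$. Note that $k\le D=e^{o(k)}$. From now on we do not restrict $\theta$.

*Step 2: one tangent space.* By Lemmas 3.1(1) and 3.2(1), there are $u_1,\dots,u_\nu\in\mathcal F^G_\rho$, with $\nu\le Ck^d$, such that every target is within $e^{-2k}$ on $\Omega$ of a combination of them with coefficients in $[-2,2]$. Put $Jy=\nu^{-1}\sum y_iu_i$. For $y\in[-1,1]^\nu$ this is a target, so it is within $2\varepsilon$ of some $v_\theta$.

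Apply Lemma 3.7 to $F(\theta)=v_\theta$ in the space spanned by the $u_i$ and the polynomials of degree at most $D$. As norm use the normalized $L^2(\Omega)$ norm divided by $3\varepsilon$. We obtain $\theta$, $\Theta$ and $A$ with
$$\log\det(I+A^{\mathsf T}A)\le Ck^d\log D .$$
Let $E\subset\mathbb R^\nu$ be spanned by the right singular vectors of $A$ whose singular values exceed $\exp\sqrt{k\log D}$. Then
$$\dim E\le Ck^d\sqrt{(\log D)/k}=o(k^d),\qquad\|A|_{E^\perp}\|\le e^{o(k)}.$$
Let $\mathcal T$ be the range of $F'(\theta)$, and put $S=\mathcal T+JE$.

A target $u$ is within $e^{-2k}$ of some $Jy$ with $|y|\le k^C$. Split $y=y'+y''$ with $y'\in E$ and $y''\perp E$. The function $u-Jy'$ is bounded by $k^C$ on $T$. In $L^2(\Omega)$ it is within $e^{-k+o(k)}$ of the polynomial $F'(\theta)\Theta y''\in\mathcal T$, which has degree at most $D$. Lemma 3.1(2) gives
$$\mathrm{dist}_{C^m(\Omega)}(u,S)\le e^{-k+o(k)}\qquad(u\in\mathcal F^G_\rho).\tag{9}$$
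Lemma 3.2(2) and Proposition 3.5(2) now imply $\dim S\ge(\kappa_G-o(1))k^d$. Since $\dim S\le P+o(k^d)$, this proves the lower bound for the sDNN.

*Step 3: differentiation.* For a PINN, put $\ell_j=w_j\cdot x+b_j$. The space $\mathcal T$ is spanned by the constant and by multiples of
$$p(\ell_j),\qquad p'(\ell_j)\ \ (b_j\text{ trained}),\qquad x_ip'(\ell_j)\ \ (w_{ji}\text{ trained}).$$
For $|\alpha|=m$ we have $\partial^\alpha p(\ell_j)=w_j^\alpha p^{(m)}(\ell_j)$ and $\partial^\alpha p'(\ell_j)=w_j^\alpha p^{(m+1)}(\ell_j)$. Moreover,
$$\partial^\alpha\big(x_ip'(\ell_j)\big)=w_j^\alpha x_ip^{(m+1)}(\ell_j)+\alpha_iw_j^{\alpha-e_i}p^{(m)}(\ell_j),$$
where the last term is absent if $\alpha_i=0$. Thus all the spaces $\partial^\alpha\mathcal T$ lie in a single space of dimension at most $P$. Consequently $S'=\sum_{|\alpha|=m}\partial^\alpha S$ has dimension at most $P+o(k^d)$.

Fix $\rho'>\rho$, and apply Lemma 3.8 to $f\in\mathcal F^Z_{\rho'}$. By (6), $\tau_ku_\alpha\in k^C\mathcal F^G_\rho$, and this function differs from $u_\alpha$ by $O(e^{-k^2/2})$ in $C^m(\Omega)$. By (9), $fe^{-x^2}$ is within $e^{-k+o(k)}$ of $S'$ on $\Omega$.

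Choose points for $S'$ by Lemma 3.2(2). If $f$ vanishes at them, then $\|f\|_\Omega\le e^{-k+o(k)}$. Proposition 3.5(2), applied to the group $Z$, gives $\dim S'\ge(\kappa_Z-o(1))k^d$. This is the lower bound for the PINN.

Finally, $\kappa_Z\ge\kappa_1/|Z|$ by monotonicity of capacity, and a fully trained neuron has $d+2$ parameters. The remaining assertions follow. □

### 3.5 Size of the gain

**Theorem 3.10.** *1) One has $1\le\gamma\le n$, and $\gamma=n$ if $G\Omega=\Omega$.*

*2) Suppose $\Omega$ contains a cube of half-side $r$, the diameter of $G\Omega$ is $R$, and $\rho>3\sqrt d\,R$. Then*
$$\gamma\ge n\,s_0^d,\qquad s_0=\frac{\log\big(\rho/(3\sqrt d\,R)\big)}{\log\big(\rho/(\sqrt d\,r)\big)} .$$
*In particular, $\gamma\to n$ as $\rho\to\infty$.*

*3) If some boundary point of $\Omega$ is interior to $G\Omega$, then $\gamma>1$ for every $\rho$. This holds whenever $G\Omega$ is convex and differs from $\Omega$.*

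*Proof.* We use Demailly's inequality [15]: if $\phi\le\psi$ are locally bounded and psh, then $\mathrm{MA}(\phi)\le\mathrm{MA}(\psi)$ on $\{\phi=\psi\}$. Write $\mu_K=\mathrm{MA}(\omega_K)$.

1) This inequality gives $\mu_{G\Omega}\le\mu_\Omega$ on $\Omega$. Hence
$$\mathrm{Cap}(\Omega)\le\mathrm{Cap}(G\Omega)\le n\,\mu_{G\Omega}(\Omega)\le n\,\mathrm{Cap}(\Omega).\tag{10}$$
The case $G\Omega=\Omega$ is immediate from (5).

2) For a cube $Q$ of centre $x_0$ and half-side $r$, use coordinates $\zeta=(z-x_0)/r$ along its edges. Let $V_Q=\max_j\log|\zeta_j+\sqrt{\zeta_j^2-1}|\ge0$ be its extremal function. The measure $\mathrm{MA}(V_Q)$ is the product of the arcsine laws on $Q$ [25], and
$$\log\|\zeta\|_\infty\le V_Q\le\log(1+2\|\zeta\|_\infty).$$
If $Q\subset K$ and $\sqrt d\,r<\rho$, then the maximality of $V_Q$ off $Q$ gives
$$\omega_K+1\le\frac{V_Q}{\log(\rho/(\sqrt d\,r))}\qquad\text{for }|z-x_0|<\rho .\tag{11}$$
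Taking $K=\Omega$ yields $\omega_\Omega\le-s_0$ on $G\Omega$, so $\omega_\Omega/s_0\le\omega_{G\Omega}$. The comparison principle [13] gives $\mathrm{Cap}(G\Omega)\le s_0^{-d}\,\mathrm{Cap}(\Omega)$.

3) If $\gamma=1$, then (10) forces $\mu_{G\Omega}=\mu_\Omega$ on $\Omega$. Let $x_0$ be the given boundary point. Apply (11) to a small cube in $G\Omega$ centred at $x_0$. By Demailly's inequality, $\mu_{G\Omega}$ has bounded density near $x_0$.

By convexity, there is a cube $Q'\supset\Omega$ with $x_0$ on a facet. Choose $c$ so small that $cV_{Q'}<1/2$ on $\{\omega_\Omega\le-1/8\}$. The function equal to $\max(cV_{Q'}-1,2\omega_\Omega)$ on this set and to $2\omega_\Omega$ elsewhere competes in the definition of $\omega_\Omega$. Hence $cV_{Q'}-1\le\omega_\Omega$ near $\Omega$, with equality on $\Omega$. It follows that $\mu_\Omega\ge c^d\,\mathrm{MA}(V_{Q'})$ on $\Omega$. The density on the right tends to infinity at $x_0$, a contradiction. □

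## 4 Examples

### 4.1 Advection and Poisson equations

The advection problem in [2] has the solution $(x-2t)^4$ and the group $\{\pm I\}$. Estimate (2) follows by integrating along characteristics. The Poisson problem there has the solution $\cos\pi x\cos\pi y$, a triangular sampling domain, and groups of orders $2$, $4$ and $8$. With Dirichlet data, (2) follows from the maximum principle.

Theorem 3.6 applies to both problems for every depth and weight bound. As $B\to0$ we have $\rho(B,L)\to\infty$, so the gain tends to the order of the group. For the dihedral group of order $8$, it exceeds $1$ for every $B$.

### 4.2 Reflection and cyclic groups

The sine-Gordon experiment in [2] samples half of a square and uses the reflection in its diagonal. For this geometry, Theorems 3.9 and 3.10 give an exact parameter gain $\gamma\in(1,2]$.

Next let $G$ be the cyclic rotation group of order $n$, and let $\Omega$ be one central triangle of a regular $n$-gon inscribed in the unit circle. Then $r\ge c/n$, so $\gamma\ge cn/\log^2n$ for fixed $\rho\ge9$. Almost the whole factor $n$ remains after the domain has already been reduced $n$-fold.

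### 4.3 A rotation-invariant target

Continuous symmetry is raised as a further problem in [2]. Here the order of growth changes, already for a single target. Let
$$u_*(z)=\frac12\int\frac{d\mu(\xi)}{1-i\xi\cdot z},$$
where $\mu$ is the uniform probability measure on $|\xi|\le1/(2\rho)$. This function is radial and belongs to $\mathcal F_\rho$. In the plane it equals $1/\big(1+\sqrt{1+|x|^2/4\rho^2}\big)$.

**Theorem 4.1.** *Let $0\in\Omega$ and fix $A,B>0$. Every PINN with one hidden layer, $|w_j|\le B$, $|a_0|+\|a\|_1\le\varepsilon^{-A}$ and $\|v-u_*\|_\Omega\le\varepsilon$ has at least $c\log^d(1/\varepsilon)$ neurons.*

*In contrast, $O(\log(1/\varepsilon))$ rotation-averaged neurons suffice, with $|w_j|\le\pi/(2\rho)$ and $\|a\|_1\le k^C$. For $d=2$, the average may be taken over a cyclic group of order $O(\log(1/\varepsilon))$, so that the network is an sDNN.*

*Proof.* For $f$ holomorphic near $0$, form the catalecticant matrix
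$$\mathcal H(f)=\Big(\frac{\partial^{\alpha+\beta}f(0)}{|\alpha+\beta|!}\Big)_{l\le|\alpha|,|\beta|\le2l},$$
whose order is comparable to $l^d$. For $f=(1-\xi\cdot z)^{-1}$ it is the rank-one matrix $(\xi^{\alpha+\beta})$. If $|f|\le1$ on $|z|\le r$, its entries are at most $(\sqrt d/r)^{|\alpha+\beta|}$.

Up to unitary diagonal factors, $2\mathcal H(u_*)$ is a Gram matrix of monomials in $L^2(\mu)$. By the Markov, Bernstein–Walsh and Cauchy inequalities, the coefficient vector of a polynomial of degree at most $2l$ is bounded by $C^l$ times its $L^2(\mu)$ norm. Thus all singular values of $\mathcal H(u_*)$ are at least $c_0^l$ for some $c_0>0$.

Let $v$ have $N$ neurons. On a fixed thin tube, $|v-u_*|\le2e^{Ak}$. The two-constants inequality and the continuity of $\omega_\Omega$ at $0$, for this tube, give $|v-u_*|\le2e^{-k/2}$ on a fixed complex ball about $0$. With $l=\lfloor\delta k\rfloor$ and $\delta$ small, it follows that $\|\mathcal H(v-u_*)\|=o(c_0^l)$.

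Fix a large $R$. The poles of $\tanh(t+b)$ are nonreal, $\pi$-separated and have residue $1$. Subtract the principal parts at the $O(BR+1)$ poles in $|t|\le BR+1$. The remainder is bounded on $|t|\le BR$, uniformly in $b$. Hence $v=v_1+v_2$, where $\mathrm{rank}\,\mathcal H(v_1)\le C_RN$ and $|v_2|\le C_Re^{Ak}$ on $|z|\le R$. For $R$ large enough,
$$\|\mathcal H(v_2)\|\le C_R\,l^de^{Ak}(\sqrt d/R)^{2l}=o(c_0^l).$$
So $\mathcal H(v_1)$ is invertible, and $N\ge ck^d$.

For the upper bound, apply Lemma 3.3(2) to $u_*$ and average over all rotations. By Lemma 3.1(1), the averaged neurons lie within $e^{-3k}$ of the radial polynomials of degree at most $Ck$. These form a space of dimension $O(k)$, so Lemma 3.2(1) selects $O(k)$ neurons that suffice. In the plane, averaging over a cyclic group of order greater than $Ck$ agrees with the full average on polynomials of degree at most $Ck$. The replacement therefore costs at most $k^Ce^{-3k}$. □

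## 5 Conclusion

For analytic targets, an invariant architecture does more than reduce the problem to a fundamental domain. In the settings of Theorems 3.6 and 3.9, the cost of a domain is its capacity. A fundamental domain can have nearly the capacity of the whole domain, whereas the sDNN pays only the fraction $1/|G|$ of that capacity.

These are asymptotic worst-case results, and they do not describe the output of a particular optimizer. Theorem 3.9 is limited to one hidden layer, and the early layers of a deeper plain network can approximate invariant polynomials. When $-I\in G$, it determines the parameter gain only within a factor of two. Nonlinear equations in Theorem 3.6, and nonlinear actions such as the reciprocal symmetry in [2], remain to be treated.

## References

[1] M. Raissi, P. Perdikaris, G.E. Karniadakis, Physics-informed neural networks, J. Comput. Phys. 378 (2019) 686–707.

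[2] Z.Y. Zhang, J.Y. Li, L.L. Guo, Invariant deep neural networks under the finite group for solving partial differential equations, arXiv:2407.20560.

[3] A. Bietti, L. Venturi, J. Bruna, On the sample complexity of learning under geometric stability, NeurIPS (2021).

[4] B. Tahmasebi, S. Jegelka, The exact sample complexity gain from invariances for kernel regression, NeurIPS (2023).

[5] B. Tahmasebi, S. Jegelka, Generalization bounds for canonicalization: a comparative study with group averaging, ICLR (2025).

[6] J.W. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym, Quantitative approximation rates for group equivariant learning, arXiv:2602.20370.

[7] H.N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996) 164–177.

[8] K.I. Oskolkov, Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas, Proc. Steklov Inst. Math. 219 (1997) 265–280.

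[9] S. Nivoche, Proof of a conjecture of Zahariuta concerning a problem of Kolmogorov on the ε-entropy, Invent. Math. 158 (2004) 413–450.

[10] O.F. Bandtlow, S. Nivoche, New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces, J. Eur. Math. Soc. (2022).

[11] Y. Yomdin, G. Comte, Tame Geometry with Application in Smooth Analysis, Springer, 2004.

[12] J.M. Landsberg, Tensors: Geometry and Applications, AMS, 2012.

[13] E. Bedford, B.A. Taylor, A new capacity for plurisubharmonic functions, Acta Math. 149 (1982) 1–40.

[14] M. Klimek, Pluripotential Theory, Oxford University Press, 1991.

[15] V. Guedj, A. Zeriahi, Degenerate Complex Monge–Ampère Equations, EMS, 2017.

[16] J. Siciak, On some extremal functions and their applications in the theory of analytic functions of several complex variables, Trans. Amer. Math. Soc. 105 (1962) 322–357.

[17] D.R. Wilhelmsen, A Markov inequality in several dimensions, J. Approx. Theory 11 (1974) 216–220.

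[18] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, P. Wojtaszczyk, Convergence rates for greedy algorithms in reduced basis methods, SIAM J. Math. Anal. 43 (2011) 1457–1472.

[19] E.J. Candès, Harmonic analysis of neural networks, Appl. Comput. Harmon. Anal. 6 (1999) 197–218.

[20] G. Tian, On a set of polarized Kähler metrics on algebraic manifolds, J. Differential Geom. 32 (1990) 99–130.

[21] R. Berman, Bergman kernels and local holomorphic Morse inequalities, Math. Z. 248 (2004) 325–344.

[22] L. Hörmander, An Introduction to Complex Analysis in Several Variables, 3rd ed., North-Holland, 1990.

[23] H.J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. 117 (1967) 37–52.

[24] L. Hörmander, On the division of distributions by polynomials, Ark. Mat. 3 (1958) 555–568.

[25] Z. Błocki, Equilibrium measure of a product subset of $\mathbb C^n$, Proc. Amer. Math. Soc. 128 (2000) 3595–3599.
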